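# System Aliasing in Sparse Networks: Sampling beyond the Nyquist Limit on Lattices and Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— A linear system $\dot x=Ax$ with frequencies at most $\omega$ is determined by $e^{hA}$ when $h\omega<\pi$. We show that long shortest paths in the graph of $A$ raise this limit, with no genericity assumption on the weights or on $h$. If the graph is known, has no dead ends and has girth $g$, then $h\omega<\pi\lceil (g-2)/4\rceil$ suffices for all nonzero weights. This is sharp when $g\equiv2\pmod 4$, and similar bounds hold for lattices and for almost all regular graphs. If the graph is unknown, we assume a norm bound, a lower bound on the couplings, no dead ends, and girth at least a large enough multiple of $h$. A polynomial-time algorithm then recovers the graph and the weights from a noisy $e^{hA}$, with an error bound independent of the number $n$ of nodes. For dissipative systems in this class, $O(\log n)$ samples of one stochastic trajectory suffice.

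## I. INTRODUCTION

Equally spaced samples of $\dot x=Ax$ reveal at most the matrix $e^{hA}$, whereas the direct interactions between the states are the entries of $A$. Yue, Thunberg and Gonçalves [1] named the resulting ambiguity *system aliasing*. They gave a Nyquist-type condition that excludes it, and proposed to go past that condition by combining sparsity with a norm bound. Their analysis leaves a finite class of candidates. Their follow-up with Ljung and Yuan [2] notes that no robust algorithm was available once $hA$ is not the principal logarithm. This leaves two questions. How much slower may a sparse network be sampled? Can it then be reconstructed from noisy data?

Earlier answers need other assumptions. Phillips [3] and Blevins [4] use known linear restrictions on $A$, together with a rank condition that depends on the unknown system. Bento, Ibrahimi and Montanari [5] learn an unknown sparse network from a trajectory of length $O(\log n)$, provided that sampling is fast. The nonlinear sampling theorem of [6] retains a Nyquist bound. Cedillo Vayson de Pradenne, Cotler and Huang [7] learn local Hamiltonians, up to scale, from one long evolution time that is drawn at random.

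This paper gives guarantees that hold for every weight assignment and every sampling period in a stated range. Section III treats a known graph. There the Nyquist limit is multiplied by about a quarter of the girth, or of the side of a lattice, and the factor is sharp for rings and tori of side $4m+2$. Section IV treats an unknown, locally tree-like graph with bounded weights and no dead ends. It gives a stable algorithm for sampling periods up to a constant times the girth, where the constant depends on the weight bounds.

Both results use the entries of $e^{hA}$ between *distant* nodes. A signal that crosses $\ell$ arcs in time $h$ spends about $h/\ell$ on each arc. Such an entry therefore behaves like a measurement at a much higher sampling rate.

That shortest paths govern the heat kernel as $h\to0$ is known [8], [9]. Here $h$ is large, and we need estimates that are uniform over signed weights at distances proportional to $h$. Factorial spatial decay also underlies the two-time uniqueness theorems of [10], and locally tree-like classes are familiar from graphical model selection [11]. We use the following published results.

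### A. The Nyquist limit

**Theorem 1** ([1, Thms. 1 and 4]). *If all eigenvalues of $A$ and $B$ satisfy $|\operatorname{Im}\lambda|<\pi/h$, and $e^{hA}=e^{hB}$, then $A=B$.*

### B. Tridiagonal matrices and random graphs

**Theorem 2** ([12]). *Given $k$ distinct real numbers, there is exactly one real symmetric tridiagonal $k\times k$ matrix that has them as eigenvalues, has a positive superdiagonal, and is unchanged by reversing the order of the indices.*

**Theorem 3** ([13, Lemma 2.1]). *Fix $d\ge3$. With probability tending to one, every ball of radius $\lfloor\frac15\log_{d-1}n\rfloor$ in a uniformly random $d$-regular graph on $n$ nodes contains at most one cycle.*

## II. PROBLEM FORMULATIONS

### A. General notation

Write $\|X\|=\max_u\sum_v|X_{uv}|$ and $|X|_{\max}=\max_{u,v}|X_{uv}|$. The spectral norm is $\|X\|_2$.

The digraph $G(X)$ has an arc $e=(u\to v)$, of weight $X_e=X_{uv}$, when $u\ne v$ and $X_{uv}\ne0$. Diagonal entries play no part in the graph. The length of a shortest directed walk from $u$ to $v$ is $\operatorname{dist}(u,v)$.

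The *skeleton* of a digraph is the simple undirected graph obtained by forgetting directions. Balls and girth (the length of a shortest cycle) refer to the skeleton. An undirected graph is regarded as a digraph with both arcs on each edge.

An arc $u\to v$ is a *dead end* unless there are arcs $u'\to u$ and $v\to v'$ with $u'\ne v$ and $v'\ne u$. Without dead ends, walks can be prolonged in both directions without backtracking. For example, an undirected graph of minimum degree at least two has no dead ends.

### B. Model classes

**Definition 1** (no aliasing). Let $\mathscr S(G,\omega)$ be the set of real matrices $B$ with $G(B)\subseteq G$ whose eigenvalues satisfy $|\operatorname{Im}\lambda|\le\omega$. The graph $G$ is *alias-free at* $(h,\omega)$ if
$$A,B\in\mathscr S(G,\omega),\quad G(A)=G,\quad e^{hA}=e^{hB}\quad\Longrightarrow\quad A=B.$$

**Definition 2** (straight walks). A walk in $G$ is *$D$-straight* if each of its subwalks of length $D$ is the only walk of length at most $D$ from its first node to its last.

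**Definition 3** (locally tree-like systems). Fix $0<a\le\kappa$. A node $y$ is *$R$-clean* for $A$ if

- $y$ is not isolated, and the ball of radius $R$ about $y$ induces a tree in the skeleton;
- every arc in this ball has weight of modulus at least $a$ and is not a dead end.

The class $\mathscr T(a,\kappa,R)$ consists of the real matrices with $\|A\|\le\kappa$ all of whose nodes are $R$-clean.

The tree condition holds whenever the girth exceeds $2R+1$. Different members of $\mathscr T(a,\kappa,R)$ may have unrelated graphs.

## III. NO SYSTEM ALIASING ON A KNOWN GRAPH

### A. The sampling theorem

Let $N\ge1$ be an integer and put $D=2N+1$. We first turn an equation between exponentials into polynomial equations along walks. The division of $e^z-1$ used for this is a standard device in the study of commuting exponentials [14].

**Lemma 4.** *Suppose that $G(X),G(Y)\subseteq G$, that the eigenvalues of $X$ and $Y$ satisfy $|\operatorname{Im}\lambda|<(N+1)\pi$, and that $e^XZ=Ze^Y$ with $Z$ diagonal. If $x_0,\dots,x_D$ is a $D$-straight walk with arcs $e_1,\dots,e_D$, then*
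$$\sum_{j=0}^D(-1)^j\binom Dj X_{e_1}\cdots X_{e_j}\,Z_{x_jx_j}\,Y_{e_{j+1}}\cdots Y_{e_D}=0.\tag{1}$$

*Proof.* Define $\mathcal LW=WY-XW$. Then $(e^{\mathcal L}-1)Z=0$. Put
$$q(z)=z\prod_{k=1}^N(z^2+4\pi^2k^2).$$
The eigenvalues of $\mathcal L$ are differences of eigenvalues of $Y$ and $X$, so they lie in the strip $|\operatorname{Im}z|<2(N+1)\pi$. The entire function $(e^z-1)/q(z)$ has no zero in this strip. Hence $q(\mathcal L)Z=0$.

Take the $(x_0,x_D)$ entry. Terms $X^iZY^j$ with $i+j<D$ contribute nothing. Each term with $i+j=D$ contributes a single product, and these sum to (1). $\square$

**Theorem 5** (network sampling theorem). *Let $h\omega<(N+1)\pi$. Suppose that $A,B\in\mathscr S(G,\omega)$, $G(A)=G$ and $e^{hA}=e^{hB}$. Then $A_e=B_e$ for every arc $e$ that lies on a $(2N+1)$-straight walk of length $4N$. If every arc lies on such a walk, then $A=B$.*

*Proof.* Let the walk have nodes $x_0,\dots,x_{4N}$ and arcs $e_1,\dots,e_{4N}$, and put $\rho_t=B_{e_t}/A_{e_t}$. Apply Lemma 4 with $Z=I$, first to $(X,Y)=(hB,hA)$ and then to $(hA,hB)$. For $0\le i\le 2N-1$ this gives
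$$\sum_{j=0}^D(-1)^j\binom Dj\rho_{i+1}\cdots\rho_{i+j}=0,\qquad \sum_{j=0}^D(-1)^j\binom Dj\rho_{i+j+1}\cdots\rho_{i+D}=0.\tag{2}$$
If $\rho_{i+1}=0$, the first sum is $1$. If $\rho_{i+D}=0$, the second is $-1$. Thus all of $\rho_1,\dots,\rho_{4N}$ are nonzero.

Put $\phi_0=1$ and $\phi_t=\rho_1\cdots\rho_t$. By (2), the $D$-th differences of both $\phi_t$ and $1/\phi_t$ vanish. So $\phi_t=P(t)$ and $1/\phi_t=Q(t)$ for polynomials $P,Q$ of degree at most $2N$. The polynomial $PQ-1$ has degree at most $4N$ and has $4N+1$ zeros. Hence $PQ=1$, so $P$ is constant and every $\rho_t$ equals $1$.

If all arcs are covered, then $B-A$ is diagonal. It commutes with $e^{hA}=e^{hB}$. So does the diagonal $0/1$ matrix $Z$ that marks any one level set of its diagonal, since $Z$ is a polynomial in $B-A$.

Lemma 4 with $X=Y=hA$ shows that along each walk $Z_{x_tx_t}=P(t)$ for some $P$ of degree at most $2N$. Then $P^2-P$ has $4N+1$ zeros, so $P$ is constant. Consequently $B=A+cI$ on each connected component of the skeleton, with $c$ real. Finally $e^{hc}=1$ gives $c=0$. $\square$

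**Corollary 6.** *The following graphs are alias-free at $(h,\omega)$.*

| | Graph | Condition |
|---|---|---|
| (a) | any digraph of girth $g$ without dead ends | $h\omega<\pi\lceil (g-2)/4\rceil$ |
| (b) | the nearest-neighbour torus $(\mathbb Z/L)^k$, $L\ge3$ | $h\omega<\pi\lceil (L-2)/4\rceil$ |
| (c) | the nearest-neighbour grid $\{1,\dots,L\}^k$ | $h\omega<\pi\lceil L/4\rceil$ |
| (d) | a random $d$-regular graph, $d\ge3$ fixed, with probability tending to one | $h\omega\le\frac\pi{11}\log_{d-1}n$ |

*In (d), the weights may be chosen after the graph is drawn.*

*Proof.* Take $N=\lfloor h\omega/\pi\rfloor$. The case $N=0$ is Theorem 1. In (a) we have $2D<g$, so all non-backtracking walks are $D$-straight. In (b) we have $2D<L$, and in (c) we have $4N\le L-1$. In both cases use walks parallel to the axes.

In (d), call a cycle short if its length is at most $2D$. By Theorem 3 we may assume that the short cycles are node-disjoint. Since $d\ge3$, every arc starts an infinite non-backtracking walk that never uses two consecutive edges of a short cycle. Any subwalk $\gamma$ of length $D$ is then a path.

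Let $\gamma'$ be a path with the same ends and length at most $D$, and cut it at the nodes of $\gamma$. Each piece is either an edge of $\gamma$ or closes a short cycle with a stretch of $\gamma$. In the second case the stretch is one edge and the piece has at least two. Thus each piece advances at most one step along $\gamma$, which forces $\gamma'=\gamma$. The walk is therefore $D$-straight. $\square$

### B. Sharpness

**Proposition 7.** *For every $m\ge1$, the ring and the tori of side $4m+2$ are not alias-free at $h\omega=m\pi$. Hence the bounds (a) and (b) are sharp when $g$, respectively $L$, equals $4m+2$.*

*Proof.* Let $p(z)=\prod_{k=-m}^m(z-k)$. For small $c>0$, choose $\nu_1<\dots<\nu_{2m}$ symmetrically about $0$, one in each gap between the roots of $p$, with $p(\nu_j)=(-1)^{j+1}c$. Let $K$ be the matrix of Theorem 2 for these numbers. Negating the diagonal of $K$ negates its spectrum, so by uniqueness the diagonal is zero.

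Let $\beta$ be the product of the superdiagonal entries of $K$. Let $\chi$ and $\chi_1$ be the characteristic polynomials of $K$ and of $K$ without its first row and column. A unit eigenvector $v$ for $\nu_j$ has $|v_1|=|v_{2m}|$, and $\operatorname{adj}(\nu_jI-K)=\chi'(\nu_j)vv^T$. Comparing the entries $(1,1)$ and $(1,2m)$ gives $\chi_1(\nu_j)=(-1)^j\beta$.

Attach one new node to an end of $K$, with weight $b=\sqrt{c/\beta}$. The characteristic polynomial becomes $z\chi-b^2\chi_1$. It agrees with $p$ at all $\nu_j$ and in the two leading coefficients, so it equals $p$.

Now take two copies of $K$. Join a new node to their first nodes with weights $b/\sqrt2,\ b/\sqrt2$. Join another new node to their last nodes with weights $b/\sqrt2,\ -b/\sqrt2$. This gives a symmetric matrix $H$ on a ring of $4m+2$ nodes. Taking sums and differences of the two copies splits $H$ into two blocks, each with characteristic polynomial $p$.

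The ring is bipartite, so $H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. The real matrix $A=\frac\pi h\begin{pmatrix}0&W\\-W^T&0\end{pmatrix}$ is similar to $i\pi H/h$. It has frequencies at most $m\pi/h$, and $e^{hA}=e^{-hA}$. For a torus, take the Kronecker sum of $\pm A$ with ring adjacency matrices in the other directions. $\square$

## IV. UNKNOWN GRAPH AND BOUNDED WEIGHTS

We now drop all knowledge of which nodes are adjacent. Operations are counted in real arithmetic.

**Theorem 8** (stable reconstruction). *There are an absolute constant $C$ and an algorithm with the following properties. Let $0<a\le\kappa$ and $h\kappa\ge1$, and put*
$$R=Ch\kappa^2/a,\qquad \epsilon_0=(a/2\kappa)^R.$$
*The input consists of $h,a,\kappa$ and a real matrix $\hat M$ with $|\hat M-e^{hA}|_{\max}\le\epsilon\le\epsilon_0$, where $A\in\mathbb R^{n\times n}$ and $\|A\|\le\kappa$.*

1. *In $O(n^3)$ operations the algorithm lists arcs leaving each node. The list is exactly correct at every $R$-clean node.*
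2. *If $A\in\mathscr T(a,\kappa,R)$, then after $j$ iterations it returns $A^{(j)}$ with $G(A^{(j)})=G(A)$ and*
$$\|A^{(j)}-A\|\le\kappa\,(4^{-j}+\epsilon/\epsilon_0).$$
*Each iteration costs one matrix exponential and $O(n^2)$ further operations.*

*In particular, all $A,B\in\mathscr T(a,\kappa,R)$ satisfy*
$$\|A-B\|\le(2\kappa/\epsilon_0)\,|e^{hA}-e^{hB}|_{\max}.\tag{3}$$

*Remark* 1. The condition on dead ends cannot be dropped. Attach two pendant paths $y,u_1,v_1$ and $y,u_2,v_2$ to a node $y$ of any network. Put $A_{yu_i}=A_{u_iy}=1$ and $A_{u_iv_i}=-A_{v_iu_i}=\pi/h$, with zero diagonal at the new nodes. Exchanging $v_1$ and $v_2$ gives a matrix $B$ with a different graph. The two matrices agree on vectors that are symmetric in the two paths. On the antisymmetric plane both exponentials equal $-I$. Hence $e^{hA}=e^{hB}$.

*Remark* 2. For fixed $a\le\kappa/4$, the noise tolerance must decay exponentially in $h$. Indeed, let $A=S-\frac\kappa2I$, where $S$ is skew-symmetric with weights $\pm a$ on a long ring. Then $|e^{hA}|_{\max}\le e^{-h\kappa/2}$ for every ordering of the ring.

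*Remark* 3. Part 1 allows short cycles elsewhere in the graph. In a random $d$-regular graph with $d\ge3$ fixed, exposing a ball in the configuration model shows that it fails to be a tree with probability $O(d^{2R+2}/n)$. So if $R\le\frac15\log_dn$, then with probability tending to one all but $\sqrt n$ nodes are clean, for all weights of modulus at least $a$.

### A. Distant entries of the exponential

For a path $\gamma=(x_0,\dots,x_\ell)$ and a matrix $X$, put
$$w_\gamma=\prod_{t=1}^\ell X_{x_{t-1}x_t},\qquad \mu_\gamma=\frac1{\ell+1}\sum_{t=0}^\ell X_{x_tx_t}.$$
An *extension* of $\gamma$ is a path obtained by adding one node at either end. The next two lemmas are proved in the Appendix.

**Lemma 9.** *There is an absolute $c>0$ with the following property. Let $\gamma$ be a path of length $\ell\ge1$ in a finite tree. Let $X$ range over the complex matrices with $G(X)$ contained in the tree and $\|X\|\le c\ell$. Then*
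$$(e^X)_{x_0x_\ell}=\frac{w_\gamma}{\ell!}\,e^{F_\gamma},\tag{4}$$
*where $F_\gamma$ is holomorphic in $X$ and real for real $X$. Moreover, for any extension $\gamma'$,*
$$F_\gamma=\mu_\gamma+O(\|X\|^2/\ell),\qquad F_{\gamma'}-F_\gamma=\mu_{\gamma'}-\mu_\gamma+O(\|X\|^2/\ell^2).\tag{5}$$

For the proof of Theorem 8, replace $A$ by $hA$ and write
$$M=e^A,\quad T=h\kappa,\quad \alpha=ha,\quad r=\lceil C_0T^2/\alpha\rceil,\quad \tau_\ell=(\alpha/\ell)^\ell,\quad \theta=\frac{\alpha}{25r}.$$
Here $C_0$ is a large absolute constant. Constants in $O(\cdot)$ are absolute and independent of $C_0$. We have $1\le T\le r/C_0$ and $(2T/r)^2<\theta$, and $\tau_\ell$ decreases for $\ell\ge r$.

Since $r/\alpha\le2C_0(\kappa/a)^2$, we can choose $C$ so that
$$R\ge100r,\qquad \epsilon_0\le\tau_{20r}/r^2.$$
Fix an $R$-clean node $y$. A directed path is *admissible* if its length is between $r$ and $20r$ and it lies in the ball of radius $60r$ about $y$.

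**Lemma 10.** *Let $X$ be complex, with $G(X)=G(A)$, $\|X\|\le4T$ and $|X_e|\ge|A_e|/3$ for all arcs. Then the conclusions of Lemma 9 hold for admissible $\gamma,\gamma'$, with errors $O(T^2/r)$ and $O(T^2/r^2)$ in (5). Furthermore, for $P\in\{M,\hat M\}$ and $r\le\ell\le20r$:*

*(a) if an admissible path of length at most $\ell$ leads from $u$ to $v$, then $|P_{uv}|\ge\tau_\ell$;*

*(b) for any nodes with $\operatorname{dist}(u,v)\ge2\ell$, we have $|P_{uv}|<\tau_\ell$;*

*(c) passing from an admissible path to an admissible extension multiplies the modulus of the corresponding entry of $P$ by a factor in $[\theta,2T/r]$.*

### B. Recovering the arcs

Entries between nearby nodes can be small through cancellation, so smallness alone does not show that two nodes are far apart. We therefore use the following notions, which depend only on the data.

**Definition 4.** Nodes $u,v$ are *close* if $|\hat M_{wu}|,|\hat M_{wv}|\ge\tau_{2r}$ for some $w$. The ordered pair $(u,v)$ is a *probe* if $u,v$ are not close and $|\hat M_{uv}|\ge\tau_{9r}$.

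**Lemma 11.** *Every probe $(u,v)$ has $\operatorname{dist}(u,v)<18r$. If in addition $u$ is in the ball of radius $36r$ about $y$, then $\operatorname{dist}(u,v)>r$, and the shortest path from $u$ to $v$ is admissible. Conversely, the ends of an admissible path of length between $8r$ and $9r$ form a probe.*

*Proof.* The first claim is Lemma 10(b).

Suppose that $\operatorname{dist}(u,v)\le r$. Prepend $r$ arcs to the shortest path without backtracking, and let $w$ be the new first node. (If $u=v$, start with any arc entering $u$; one exists by cleanness.) This gives admissible paths of length at most $2r$ from $w$ to $u$ and to $v$. By Lemma 10(a), $u$ and $v$ are close. This proves the second claim.

By Lemma 10(b), close nodes are less than $8r$ apart in the skeleton. The ends of an admissible path of length at least $8r$ are therefore not close, because the ball of radius $100r$ is a tree. Lemma 10(a) completes the proof. $\square$

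*Proof of Theorem 8, part 1.* For $y'\ne y$, the algorithm lists $y\to y'$ exactly when both of the following hold.

- **(T1)** $|\hat M_{uy'}|\ge\theta|\hat M_{uy}|$ for every probe $(u,y)$.
- **(T2)** $|\hat M_{yv}|\le|\hat M_{y'v}|$ for some $v$ such that $(y,v)$ and $(y',v)$ are probes.

Computing all probes and all tests takes $O(n^3)$ operations.

Suppose that $y\to y'$ is an arc. For a probe $(u,y)$, consider the admissible path from $u$ to $y$. If its last node but one is $y'$, delete its last arc. Otherwise append $y\to y'$. In both cases the result is admissible, and Lemma 10(c) gives (T1). For (T2), prolong $y\to y'$ by $8r$ arcs to a node $v$, and use Lemmas 11 and 10(c).

Conversely, suppose that both tests hold, and take $v$ from (T2). By Lemma 11, $y'$ is in the ball of radius $36r$ about $y$, and admissible paths lead from $y$ and from $y'$ to $v$. Let $y=y_0,\dots,y_k=y'$ be the path in the skeleton tree.

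If the path from $y$ to $v$ did not begin with $y_1$, the path from $y'$ to $v$ would pass through $y$. Lemma 10(c) would then give $|\hat M_{y'v}|<|\hat M_{yv}|$, contrary to (T2). Hence $y\to y_1$ is an arc.

Prepend $8r$ arcs to this arc without backtracking, and let $u$ be the first node. Then $(u,y)$ is a probe, and (T1) gives
$$|\hat M_{uy'}|\ge\theta\tau_{8r}\ge\tau_{9r}.$$
So $\operatorname{dist}(u,y')<18r$. The shortest path from $u$ to $y'$ is then the tree path, which passes through $y$. By Lemma 10(c),
$$\theta|\hat M_{uy}|\le|\hat M_{uy'}|\le(2T/r)^k|\hat M_{uy}|.$$
Since $(2T/r)^2<\theta$, we obtain $k=1$. $\square$

### C. Recovering the weights

*Proof of Theorem 8, part 2.* The graph is now known. We build an approximate inverse of the exponential from distant entries and correct it by iteration.

**Coordinates.** For each arc $e$, fix a directed path $x_0,\dots,x_{4r}$ that ends with $e$. For each node $y$, fix such a path that ends at $y$. By (4), the sign of $A_e$ is that of $\hat M_{x_0x_{4r}}/\hat M_{x_0x_{4r-1}}$, so it is known. For a vector $\xi$ indexed by arcs and nodes, define $X(\xi)$ on the graph $G(A)$ by
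$$X(\xi)_e=\operatorname{sgn}(A_e)\exp(\xi_e),\qquad X(\xi)_{yy}=T\xi_y.$$
Let $\xi^*$ be the real vector with $X(\xi^*)=A$. Lemma 10 applies throughout the complex polydisc $|\xi-\xi^*|_\infty\le1$.

**An approximate inverse.** For a real matrix $P$ and one of the fixed paths, put $\Lambda_{i,j}=\log\big((j-i)!\,|P_{x_ix_j}|\big)$. For $i\in\{0,2r\}$, let $k=2r+i/2$ and
$$I_i=\Lambda_{i,4r}-\Lambda_{i,4r-1},\qquad J_i=\Lambda_{i,k}+\Lambda_{k,4r}-\Lambda_{i,4r}.$$
Using the paths fixed for $e$ and for $y$ respectively, define
$$\Phi_e(P)=I_0,\qquad \Phi_y(P)=\frac{4r(I_{2r}-I_0)+2J_{2r}-J_0}{T}.\tag{6}$$

Take $P=e^{X(\xi)}$. By (4), $\Lambda_{i,j}=\sum_{e\in\gamma}\xi_e+F_\gamma$ for the subpath $\gamma$ from $x_i$ to $x_j$. Thus
$$\Psi(\xi)=\Phi(e^{X(\xi)})-\xi$$
extends holomorphically from real $\xi$ to the polydisc.

Let $e$ and $y$ be the last arc and last node of the path. Let $\mu_i$ be the mean of the diagonal of $X$ over $x_i,\dots,x_{4r}$. The arc terms cancel in $J_i$, and the means over the two halves add up to $2\mu_i+O(T/r)$. So (5) gives
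$$I_i=\xi_e+\frac{X_{yy}-\mu_i}{4r-i}+O(T^2/r^2),\qquad J_i=\mu_i+O(T^2/r).$$
In particular,
$$4r(I_{2r}-I_0)=X_{yy}-2\mu_{2r}+\mu_0+O(T^2/r).$$
Substitution in (6) shows that $|\Psi|_\infty=O(T/r)\le1/8$ on the polydisc. By Cauchy's estimate along complex lines, $\Psi$ is $\frac14$-Lipschitz in the maximum norm on the polydisc of radius $1/2$.

**Iteration.** Set
$$\xi^{(0)}=\Phi(\hat M),\qquad \xi^{(j+1)}=\Phi(\hat M)-\Psi(\xi^{(j)}).$$
The entries of $M$ used in (6) have modulus at least $\tau_{20r}$. The absolute values of the coefficients in (6) sum to $O(r)$. Hence $\nu=\Phi(\hat M)-\Phi(M)$ satisfies
$$|\nu|_\infty=O(r\epsilon/\tau_{20r})\le\epsilon/(8\epsilon_0).$$
It follows that $|\xi^{(0)}-\xi^*|_\infty\le1/4$. Also
$$\xi^{(j+1)}-\xi^*=\nu+\Psi(\xi^*)-\Psi(\xi^{(j)}).$$
By induction, all iterates stay within $1/4$ of $\xi^*$, and
$$|\xi^{(j)}-\xi^*|_\infty\le4^{-j-1}+\epsilon/(6\epsilon_0).$$
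In this region $\|X(\xi)-A\|\le3T|\xi-\xi^*|_\infty$. The output $A^{(j)}=X(\xi^{(j)})/h$ therefore satisfies the stated bound in the original time unit.

To obtain (3), let $\epsilon=|e^{hA}-e^{hB}|_{\max}$. If $\epsilon>\epsilon_0$, then (3) is trivial. Otherwise run the algorithm on $\hat M=e^{hB}$. Its iterates converge to $B$, and the bound for $A$ gives (3). $\square$

### D. Noisy trajectories and nonlinear networks

In this subsection $h,a,\kappa,R$ are as in Theorem 8, and statements are in the original time unit. The first consequence concerns the stochastic model of [5].

**Corollary 12.** *Let $A\in\mathscr T(a,\kappa,R)$ satisfy $\|A\|_2\le\kappa$ and $A+A^T\preceq-2\sigma I$ with $\sigma>0$. Let $x$ be the stationary solution of $dx=Ax\,dt+dw$, where $w$ is a standard Brownian motion. Let $\varepsilon,p\in(0,1)$. If $K\ge C'\log(2n/p)$, then from $x(0),x(h),\dots,x(Kh)$ a polynomial-time algorithm finds $G(A)$ exactly, and $A$ within $\varepsilon$ in $\|\cdot\|$, with probability at least $1-p$. The constant $C'$ depends only on $h,a,\kappa,\sigma,\varepsilon$.*

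*Proof.* The covariance $\Sigma=\int_0^\infty e^{tA}e^{tA^T}dt$ lies between $I/(2\kappa)$ and $I/(2\sigma)$. The lag-one covariance is $\Gamma=M\Sigma$, where $M=e^{hA}$. Since $\|M\|_2\le e^{-\sigma h}$, the covariance of the stacked samples has spectral norm bounded in terms of $\sigma$ and $h$.

Each entry of the empirical covariances $\hat\Sigma,\hat\Gamma$ is a quadratic form in the samples. Its matrix has spectral norm at most $1/K$ and Frobenius norm at most $K^{-1/2}$. For a standard Gaussian vector $g$, the Hanson–Wright inequality [15] states that
$$\mathbb P(|g^TQg-\operatorname{tr}Q|>t)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|_2\}\big).$$
Thus, for any fixed $\eta>0$ and large enough $C'$, all these entries are within $\eta$ of their means with probability at least $1-p$.

Following the idea of [16], use linear programming to find $\hat M$ with
$$\|\hat M\|\le e^T,\qquad |\hat M\hat\Sigma-\hat\Gamma|_{\max}\le2e^T\eta.$$
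The matrix $M$ is feasible. Each row $b$ of $\hat M-M$ has $|b|_1\le2e^T$ and $|b\Sigma|_\infty\le4e^T\eta$. Therefore
$$|b|_2^2\le2\kappa\,b\Sigma b^T\le16\kappa e^{2T}\eta.$$
Choose $\eta$ small and apply Theorem 8. $\square$

**Corollary 13.** *Consider real-analytic vector fields $f$ on a connected neighbourhood of $0$ such that $f(0)=0$, $Df(0)\in\mathscr T(a,\kappa,R)$, and each $f_y$ depends only on $x_y$ and on those $x_v$ with $Df(0)_{yv}\ne0$. Two such fields whose time-$h$ maps agree near $0$ are equal.*

*Proof.* Rescale to $h=1$. By (3), the two fields have the same linear part $A$. Suppose they differ, and let $\delta$ be the lowest homogeneous part of their difference. It has degree at least two. Variation of constants gives
$$\int_0^1e^{-sA}\delta(e^{sA}x)\,ds=0.$$
Replace $x$ by $e^{tA}x$, multiply by $e^{-tA}$, and differentiate at $t=0$. This yields $\delta(Mx)=M\delta(x)$.

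Fix $y$. Let $S$ consist of $y$ and its out-neighbours, and let $H$ be the $S\times S$ Hessian of $\delta_y$ at $Mx$. If $v,v'$ are more than two apart in the skeleton, no component of $\delta$ depends on both $x_v$ and $x_{v'}$. Differentiating in these two variables gives
$$M_{S,v}^T\,H\,M_{S,v'}=0.\tag{7}$$

For each out-neighbour $z$, choose a directed path of length $5r$ that starts with $y\to z$. Let $v(z,j)$ be its node at distance $jr$ from $y$. We claim that the columns $M_{S,v(z,j)}$ with $j\in\{2,3\}$ span $\mathbb R^S$, and likewise those with $j\in\{4,5\}$.

Write a vector orthogonal to one of these families as $b_y$ at $y$ and $A_{yz}b_z/r$ at each $z$. For $v=v(z,j)$, Lemma 10 gives
$$M_{zv}/M_{yv}=jr\,(1+O(T/r))/A_{yz}.$$
For another out-neighbour $z'$ we have $|M_{z'v}|\le(2T/r)|M_{yv}|$. This follows from Lemma 10(c) if $z'\to y$ is an arc. Otherwise $\operatorname{dist}(z',v)\ge40r$, and it follows from (a) and (b).

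Orthogonality now gives $b_y+jb_z=O(T/r)|b|_\infty$ for every $z$ and two consecutive values of $j$. Hence $b=0$, which proves the claim.

The nodes of the two families are at least $r$ apart, so (7) gives $H=0$. Since $x$ and $y$ were arbitrary, $\delta=0$, a contradiction. $\square$

## V. CONCLUSIONS

The sampling period that a network tolerates depends on its graph as well as on its frequencies. On a known graph of large girth without dead ends, or on a lattice, the Nyquist limit improves by about a quarter of the girth or side length, for all nonzero weights. For bounded, locally tree-like systems without dead ends, the graph need not be known, and reconstruction is efficient and stable uniformly in the dimension.

Theorem 8 identifies $A$ within its class. It does not assert that $A$ is the sparsest of all logarithms, and we do not claim that its dependence on $\kappa/a$ is optimal. Exact recovery of an unknown graph near short cycles, for worst-case weights, is not settled here.

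## APPENDIX: PROOF OF LEMMAS

*A. Proof of Lemma 9*

**Factorization.** For $|z|>\|X\|$, expand $(zI-X)^{-1}$ as a sum over walks, with diagonal entries counted as loops. Cut each walk from $x_0$ to $x_\ell$ at its last visits to $x_0,\dots,x_{\ell-1}$. Since the graph is a tree,
$$\big((zI-X)^{-1}\big)_{x_0x_\ell}=w_\gamma\prod_{t=0}^\ell g_t(z).$$
Here $g_t$ is the $(x_t,x_t)$ entry of the resolvent of $X$ with node $x_{t-1}$ deleted; for $t=0$ nothing is deleted. Thus $zg_t(z)=1+\sum_{k\ge1}c_{t,k}z^{-k}$, where $c_{t,k}$ is a homogeneous polynomial of degree $k$ in $X$, $|c_{t,k}|\le\|X\|^k$ and $c_{t,1}=X_{x_tx_t}$.

Extending $\gamma$ multiplies the resolvent entry by the new weight and by one more factor $g$ of the same kind. For an extension at the front, this is seen by cutting at the first visit to $x_0$.

By Cauchy's formula, $(e^X)_{x_0x_\ell}=w_\gamma m_\gamma/\ell!$, where
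$$m_\gamma=\frac{\ell!}{2\pi i}\oint e^z\prod_{t=0}^\ell g_t(z)\,dz.$$
The coefficient of $z^{-k}$ in $\prod_t zg_t(z)$ has modulus at most $\binom{\ell+k}k\|X\|^k$. It enters $m_\gamma$ with the factor $\ell!/(\ell+k)!$. So $m_\gamma$ is entire in $X$, has constant term $1$ and linear term $\mu_\gamma$, and satisfies
$$|m_\gamma|\le e^{\|X\|}.\tag{8}$$

**Absence of cancellation.** Let $\|X\|\le\eta\ell$, where $\eta$ is a small absolute constant. On $|\zeta|\ge1/4$, the function
$$\psi(\zeta)=\frac1\ell\sum_{t=0}^\ell\log\big(\ell\zeta\,g_t(\ell\zeta)\big)$$
is holomorphic and $O(\eta)$. Hence $\psi',\psi''=O(\eta)$ on $|\zeta|\ge1/2$. By Rouché's theorem, $\zeta-1+\zeta\psi'(\zeta)$ has a zero $\zeta_0=1+O(\eta)$.

Integrate over the circle $z=\ell\zeta_0e^{is}$, $|s|\le\pi$. This gives $m_\gamma=K_0\int e^{\ell\varphi(s)}ds$, where $K_0\ne0$ and
$$\varphi(s)=\zeta_0(e^{is}-1)-is+\psi(\zeta_0e^{is})-\psi(\zeta_0).$$
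Compare $\varphi$ with $\varphi_0(s)=e^{is}-1-is$. Both functions and their first derivatives vanish at $0$, and their second derivatives differ by $O(\eta)$. So $\varphi-\varphi_0=O(\eta s^2)$. Since $\operatorname{Re}\varphi_0\le-s^2/5$,
$$\int|e^{\ell\varphi}-e^{\ell\varphi_0}|\,ds\le\int O(\eta\ell s^2)\,e^{-\ell s^2/10}ds=O(\eta\ell^{-1/2}),$$
and $\int|e^{\ell\varphi}|\,ds=O(\ell^{-1/2})$. Direct expansion and Stirling's bound give
$$\int e^{\ell\varphi_0}ds=\frac{\ell+1}\ell\int e^{\ell\varphi_0-is}ds=\frac{2\pi e^{-\ell}\ell^\ell}{\ell!}\ge2\ell^{-1/2}.$$

The integral for $m_{\gamma'}$, over the same circle, has the additional factor
$$(\ell+1)g(z)=\frac{\ell+1}\ell e^{-is}(1+O(\eta)).$$
For small enough $\eta$, we conclude that
$$m_\gamma\ne0,\qquad |m_{\gamma'}/m_\gamma-1|\le1/2.\tag{9}$$

**Remainders.** Fix such an $\eta$. On the convex set $\|X\|\le\eta\ell$, let $F_\gamma$ be the logarithm of $m_\gamma$ that vanishes at $X=0$. It is holomorphic, and real for real $X$. By (8) and (9),
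$$\operatorname{Re}F_\gamma\le\eta\ell,\qquad \operatorname{Re}(F_{\gamma'}-F_\gamma)\le1.$$
If $f$ is holomorphic on $|s|<\varrho$, with $f(0)=0$ and $\operatorname{Re}f\le L$, Carathéodory's inequality bounds its $k$-th Taylor coefficient by $2L\varrho^{-k}$. Apply this to $F_\gamma(sX)$ and to $F_{\gamma'}(sX)-F_\gamma(sX)$, with $\varrho=\eta\ell/\|X\|$. Summing the terms with $k\ge2$ at $s=1$ gives (5), with $c=\eta/2$. $\square$

*B. Proof of Lemma 10*

Let $X'$ be the principal submatrix of $X$ on the ball of radius $100r$ about $y$. Lemma 9 applies to $X'$, since $4T\le cr$.

Let $\gamma$ be an admissible path of length $k$ from $u$ to $v$. A walk from $u$ that leaves the ball has more than $40r\ge2k$ steps. We use the tail bound
$$\sum_{j\ge L}\lambda^j/j!\le(e\lambda/L)^L\qquad(L\ge\lambda>0).\tag{10}$$
It gives $|(e^X)_{uv}-(e^{X'})_{uv}|\le(2eT/k)^{2k}$. Lemma 9 gives $|(e^{X'})_{uv}|\ge(\alpha/3k)^ke^{-O(T)}$. The ratio of these bounds is
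$$\big(12e^2T^2/(\alpha k)\big)^k\,e^{O(T)}\le e^{-r}.$$
Passing from $X'$ to $X$ therefore changes $F_\gamma$ by a holomorphic term of size $O(e^{-r})=O(T^2/r^2)$, which is real for real $X$. This proves the first assertion.

Now take $X=A$. By Stirling's bound, an admissible path of length $k\le\ell$ gives
$$|M_{uv}|\ge\alpha^ke^{-O(T)}/k!\ge2\tau_k\ge2\tau_\ell.$$
If $\operatorname{dist}(u,v)\ge2\ell$, then (10) gives $|M_{uv}|\le(eT/2\ell)^{2\ell}\le\tau_\ell/4$. Since $\epsilon\le\tau_{20r}/r^2$, claims (a) and (b) follow for both $M$ and $\hat M$.

Finally, extending an admissible path of length $k<20r$ by an arc $e$ multiplies the entry of $M$ by $A_e(1+O(T/r))/(k+1)$. The corresponding entries of $\hat M$ have relative error at most $r^{-2}$. This proves (c). $\square$

## REFERENCES

[1] Z. Yue, J. Thunberg, J. Gonçalves, "Inverse problems for matrix exponential in system identification: System aliasing," arXiv:1605.06973, 2016.

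[2] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan, J. Gonçalves, "System aliasing in dynamic network reconstruction: Issues on low sampling frequencies," arXiv:1605.08590.

[3] P. C. B. Phillips, "The problem of identification in finite parameter continuous time models," *J. Econometrics*, vol. 1, 1973.

[4] J. R. Blevins, "Identifying restrictions for finite parameter continuous time models with discrete time data," *Econometric Theory*, vol. 33, 2017.

[5] J. Bento, M. Ibrahimi, A. Montanari, "Learning networks of stochastic differential equations," arXiv:1011.0415, 2010.

[6] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021, 2022.

[7] C. Cedillo Vayson de Pradenne, J. Cotler, H.-Y. Huang, "Learning Hamiltonians at long times," arXiv:2606.05690, 2026.

[8] M. Keller, D. Lenz, F. Münch, M. Schmidt, A. Telcs, "Note on short time behavior of semigroups associated to selfadjoint operators," arXiv:1509.01993, 2015.

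[9] S. Steinerberger, "Varadhan asymptotics for the heat kernel on finite graphs," arXiv:1801.02183, 2018.

[10] P. Jaming, Yu. Lyubarskii, E. Malinnikova, K.-M. Perfekt, "Uniqueness for discrete Schrödinger evolutions," *Rev. Mat. Iberoam.*, vol. 34, 2018.

[11] A. Anandkumar, V. Y. F. Tan, F. Huang, A. S. Willsky, "High-dimensional structure estimation in Ising models: Local separation criterion," *Ann. Statist.*, vol. 40, 2012.

[12] C. de Boor, G. H. Golub, "The numerically stable reconstruction of a Jacobi matrix from spectral data," *Linear Algebra Appl.*, vol. 21, 1978.

[13] E. Lubetzky, A. Sly, "Cutoff phenomena for random walks on random regular graphs," *Duke Math. J.*, vol. 153, 2010.

[14] C. Schmoeger, "Remarks on commuting exponentials in Banach algebras," *Proc. Amer. Math. Soc.*, vol. 127, 1999.

[15] M. Rudelson, R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

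[16] F. Han, H. Lu, H. Liu, "A direct estimation of high dimensional stationary vector autoregressions," *J. Mach. Learn. Res.*, vol. 16, 2015.
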